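\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}

\title{A short proof of mean field and approximate Nash equilibrium for relative consumption--investment with jump risk and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Li, Wei and Zheng found an explicit mean field equilibrium for a consumption--investment game with relative performance, downward jumps and common noise, and built from it an approximate Nash equilibrium for $N$ agents. We give a short, self-contained proof of both results in their setting: the utility exponents lie in $(0,1)$, the types lie in a compact set and their empirical law tends to a point mass, and the portfolio bounds contain the proposed proportions. A single budget inequality controls all deviations of an agent in both games. No maximum principle and no moment bound for the deviating strategy is needed. The argument also bounds the Nash error by a constant times $1/N+d_N^2$, where $d_N$ is the average distance of the types from their limit.
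\end{abstract}

\section{Introduction and main results}

We work in the model of Jiang, Li, Wei and Zheng \cite{JLWZ}. Fix $T>0$ and a probability space with a filtration $\mathbb G$ satisfying the usual conditions. It carries $\mathbb G$-Brownian motions $W^0,\dots,W^N$ and compensated $\mathbb G$-Poisson processes $M^1,\dots,M^N$ with intensities $\lambda_1,\dots,\lambda_N$, all independent. The common noise $W^0$ generates the filtration $(\mathcal F^0_t)$. Agent $i$ holds a fraction $\pi^i$ of her wealth in her own stock, keeps the rest at zero interest, and consumes at rate $c^i$ per unit of wealth. Thus
\begin{equation}\label{wealth}
\frac{dX^i_t}{X^i_{t-}}=(\pi^i_tb_i-c^i_t)\,dt+\pi^i_t\bigl(\sigma_i\,dW^i_t+\sigma_i^0\,dW^0_t-dM^i_t\bigr),\qquad X^i_0=x_0^i .
\end{equation}

\begin{definition}[Admissible controls]
Fix $D_0\in\mathbb R$ and $\epsilon_0\in(0,1)$. A pair $(\pi^i,c^i)$ belongs to $\mathcal A_i$ if $\pi^i$ is predictable with values in $[D_0,1-\epsilon_0]$, and $c^i$ is progressively measurable and strictly positive with $\int_0^Tc^i_t\,dt<\infty$ a.s.
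\end{definition}

Admissible controls keep wealth strictly positive. With a bar denoting the geometric mean over all $N$ agents, the payoff of agent $i$ is
\[
J_i=\frac1{\gamma_i}\,\E\left[\int_0^T\bigl(c^i_tX^i_t\,(\overline{c_tX_t})^{-\theta_i}\bigr)^{\gamma_i}dt+\varepsilon_i\bigl(X^i_T\,(\overline{X_T})^{-\theta_i}\bigr)^{\gamma_i}\right].
\]

\begin{definition}[Approximate Nash equilibrium]
An admissible profile is a $u_N$-Nash equilibrium if no agent $i$ can raise $J_i$ by more than $u_N$ by switching to another control in $\mathcal A_i$ while the others keep theirs.
\end{definition}

The type of agent $i$ is $\xi^i=(x_0^i,\lambda_i,b_i,\sigma_i,\sigma^0_i,\varepsilon_i,\gamma_i,\theta_i)$. All types belong to
\[
\mathcal O=\mathcal K\times[\underline\gamma,\overline\gamma]\times[0,1],\qquad \mathcal K\subset(0,\infty)^6\text{ compact},\qquad 0<\underline\gamma<\overline\gamma<1 .
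\]
We fix a reference type $\xi=(x_0,\lambda,b,\sigma,\sigma^0,\varepsilon,\gamma,\theta)\in\mathcal O$.

\begin{assumption}\label{Ao}
As $N\to\infty$, the measures $\frac1N\sum_{i=1}^N\delta_{\xi^i}$ converge weakly to $\delta_\xi$.
\end{assumption}

The function $|\cdot-\xi|$ is bounded and continuous on $\mathcal O$, so this assumption gives
\begin{equation}\label{dN}
d_N:=\frac1N\sum_{i=1}^N|\xi^i-\xi|\longrightarrow0 .
\end{equation}

The representative agent has type $\xi$. Her wealth $X$ solves \eqref{wealth} with her own independent noises $W,M$ in place of $W^i,M^i$. Her admissible set $\mathcal A_M$ is defined as above, in the filtration of $(W^0,W,M)$. Given positive $(\mathcal F^0_t)$-adapted processes $m$ and $\Gamma$, she maximizes
\[
J(\pi,c)=\frac1\gamma\,\E\left[\int_0^T\bigl(c_tX_t(\Gamma_tm_t)^{-\theta}\bigr)^\gamma dt+\varepsilon\bigl(X_Tm_T^{-\theta}\bigr)^\gamma\right].
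\]

\begin{definition}[Mean field equilibrium]
A control $(\pi^*,c^*)\in\mathcal A_M$ with wealth $X^*$ is a mean field equilibrium (MFE) if it maximizes $J$ for the pair $(m,\Gamma)=(m^*,\Gamma^*)$ given by
\begin{equation}\label{consistency}
\ln m^*_t=\E[\ln X^*_t\mid\mathcal F^0_t],\qquad \ln\Gamma^*_t=\E[\ln c^*_t\mid\mathcal F^0_t],\qquad t\in[0,T].
\end{equation}
The MFE is deterministic if $\pi^*$ and $c^*$ are.
\end{definition}

We next record the strategies proposed in \cite{JLWZ}. Lemma \ref{lem:cand} shows that they are well defined. Let $\pi^*<1$ be the root of
\begin{equation}\label{pistar}
(\gamma-1)\bigl(\sigma^2+(\sigma^0)^2\bigr)\pi^*-\theta\gamma(\sigma^0)^2\pi^*-\lambda\bigl((1-\pi^*)^{\gamma-1}-1\bigr)+b=0 .
\end{equation}
Put $k=\gamma(1-\theta)-1\in[-1,0)$, $\kappa=\sigma^0\pi^*$, $\eta(x)=(b+\lambda)x-\frac12\sigma^2x^2+\lambda\ln(1-x)$, and
\begin{equation}\label{rho}
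\begin{aligned}
\rho={}&-k(b+\lambda)\pi^*+\theta\gamma\lambda\ln(1-\pi^*)-\tfrac12\bigl[\theta\gamma+(\gamma-1)(\gamma-2)\bigr]\sigma^2(\pi^*)^2\\
&-\tfrac12k(k-1)\kappa^2-\lambda\bigl((1-\pi^*)^{\gamma-1}-1\bigr).
\end{aligned}
\end{equation}
The consumption rate of the representative agent is
\begin{equation}\label{cstar}
c^*_t=\frac{e^{A(t-T)}}{B^{-1}+\int_t^Te^{A(s-T)}ds},\qquad A=\frac\rho k,\qquad B=\varepsilon^{1/k}.
\end{equation}
For agent $i$, write $\Sigma_i=\sigma_i^2+(\sigma^0_i)^2$ and let $\hat\pi^i<1$ be the root of
\[
G_i(x):=(\gamma_i-1)\Sigma_ix-\theta_i\gamma_i\sigma^0_i\kappa-\lambda_i\bigl((1-x)^{\gamma_i-1}-1\bigr)+b_i .
\]
Put $\kappa_i=\sigma_i^0\hat\pi^i$ and
\begin{equation}\label{rhohat}
\begin{aligned}
\hat\rho_i={}&(1-\gamma_i)(b_i+\lambda_i)\hat\pi^i+\theta_i\gamma_i\eta(\pi^*)+\theta_i\gamma_i(\gamma_i-1)\kappa_i\kappa-\tfrac12\theta_i\gamma_i(\theta_i\gamma_i+1)\kappa^2\\
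&-\tfrac12(\gamma_i-1)(\gamma_i-2)\Sigma_i(\hat\pi^i)^2-\lambda_i\bigl((1-\hat\pi^i)^{\gamma_i-1}-1\bigr).
\end{aligned}
\end{equation}
Her consumption rate is
\begin{equation}\label{chat}
\hat c^i_t=\frac{e^{A_i(t-T)}}{B_i^{-1}+\int_t^Te^{A_i(s-T)}ds},\qquad A_i=\frac{\hat\rho_i+\theta_i\gamma_iA}{\gamma_i-1},\qquad B_i=\bigl(\varepsilon_iB^{\theta_i\gamma_i}\bigr)^{\frac1{\gamma_i-1}} .
\end{equation}
Evaluating the integral gives the two cases $A_i\ne0$ and $A_i=0$ of \cite[Lemma 4.1]{JLWZ}. Hence $(\hat\pi^i,\hat c^i)_{i=1}^N$ is the profile \cite[(31)]{JLWZ}.

\begin{rmk}\label{rmk:bounds}
As in \cite{JLWZ}, the interval $[D_0,1-\epsilon_0]$ is taken to contain $\pi^*$ and the $\hat\pi^i$. This cannot be avoided, since otherwise the proposed strategies are not admissible. By Lemma \ref{lem:cand}, it holds for all $N$ and all types in $\mathcal O$ at once when $-D_0$ is large and $\epsilon_0$ is small.
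\end{rmk}

The model descends from Merton's problem \cite{Merton}. Lacker and Zariphopoulou \cite{LZ} solved the finite and mean field investment games with relative performance in a diffusion market, and Lacker and Soret \cite{LS} added consumption, both by means of Hamilton--Jacobi--Bellman equations. For Epstein--Zin preferences without jumps, Dianetti, Riedel and Stanca \cite{DRS} obtained approximate Nash equilibria of order $1/N$. Bo, Wang and Yu \cite{BWY} treated jump risk without consumption by the stochastic maximum principle, and equation \eqref{pistar} comes from their work. The proof in \cite{JLWZ} also starts from the maximum principle. For the finite game it then establishes moment bounds, including bounds valid for every deviation, proves convergence of the geometric means by uniform integrability, and estimates four error terms with H\"older's inequality.

A second line of work checks optimality through a budget constraint. This is the martingale method of Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}, extended to incomplete markets in \cite{KLSX}. Explicit solutions for a single investor in L\'evy markets are given by Kallsen \cite{Kallsen} and Nutz \cite{Nutz}. Haugh, Kogan and Wang \cite{HKW} used duality to bound the loss of a given policy. B\"auerle and G\"oll \cite{BG} and Tanana \cite{Tanana} applied pricing arguments to relative performance games. The closest argument to ours is that of Choi and Jeon \cite[Theorem 5]{CJ}. In a complete market with only common risk and exactly matching type proportions, they combine the budget constraint with H\"older's inequality to show that mean field policies form an exact Nash equilibrium. We absorb an agent's influence on her own benchmark by the same mechanism. In the present model, idiosyncratic noise and unequal types leave an error, which has to be estimated.

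Our proof has two steps. First, the marginal utility along the proposed strategy is a deflator for every wealth process of the agent. This deflator is the adjoint process of \cite{JLWZ}, and the It\^o computation is in substance theirs, but we use it only to obtain a budget inequality. Second, a pointwise inequality bounds the gain from a deviation by a budget term, whose integral is nonpositive, plus a quadratic error that does not involve the deviation. The error is absent in the mean field game. In the finite game it is controlled by one explicit moment generating function. Beyond calculus, we use only basic facts of stochastic integration.

The following statements are Theorems 1.6 and 1.7 of \cite{JLWZ}, the second with a rate added.

\begin{thm}\label{thm:mfe}
Let $\xi\in\mathcal O$ and suppose $\pi^*\in[D_0,1-\epsilon_0]$. Then the constant proportion $\pi^*$ and the rate $c^*$ form a deterministic MFE. Moreover $\rho<0$,
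\begin{equation}\label{closed}
c^*_t=\frac{\rho\,\varepsilon^{1/k}e^{\rho(t-T)/k}}{\rho+k\,\varepsilon^{1/k}\bigl(1-e^{\rho(t-T)/k}\bigr)},
\end{equation}
and the corresponding fixed point is
\begin{equation}\label{mstar}
m^*_t=x_0\exp\left\{\int_0^t\Bigl(\eta(\pi^*)-c^*_s-\tfrac12\kappa^2\Bigr)ds+\kappa W^0_t\right\},\qquad\Gamma^*_t=c^*_t .
\end{equation}
\end{thm}

\begin{thm}\label{thm:nash}
Let $\xi,\xi^1,\dots,\xi^N\in\mathcal O$ and suppose $\hat\pi^i\in[D_0,1-\epsilon_0]$ for all $i$. Then $(\hat\pi^i,\hat c^i)_{i=1}^N$ is a $u_N$-Nash equilibrium with
\[
u_N=K\Bigl(\frac1N+d_N^2\Bigr),
\]
where $K$ depends only on $T$, $\mathcal O$ and $\xi$. In particular, $u_N\to0$ under Assumption \ref{Ao}.
\end{thm}

Section \ref{sec:mfe} derives the budget inequality and proves Theorem \ref{thm:mfe}. Section \ref{sec:nash} proves Theorem \ref{thm:nash}.

\section{Mean field equilibrium of the representative agent}\label{sec:mfe}

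We treat an agent $i$ of arbitrary type $\xi^i\in\mathcal O$. The representative agent is the case $\xi^i=\xi$, with her own noises and filtration. For now, \eqref{mstar} is the definition of $m^*$. The letter $K$ stands for varying constants that depend only on $T$, $\mathcal O$ and $\xi$. Set
\[
\ell_i=\ln(1-\hat\pi^i),\qquad\beta_i=(b_i+\lambda_i)\hat\pi^i-\tfrac12\Sigma_i(\hat\pi^i)^2+\lambda_i\ell_i,\qquad\beta=\eta(\pi^*)-\tfrac12\kappa^2 .
\]

\begin{lem}\label{lem:cand}
The roots $\pi^*$ and $\hat\pi^i$ exist and are unique in $(-\infty,1)$, and $\pi^*>0$. Furthermore:
\begin{enumerate}
\item[(i)] The quantities $\hat\pi^i$, $\ell_i$, $\kappa_i$, $\beta_i$, $A_i$, $\ln B_i$ and $\ln(\hat c^i_0x^i_0)$ are bounded Lipschitz functions of $\xi^i\in\mathcal O$, and $0<\hat c^i_t\le K$.
\item[(ii)] If $\xi^i=\xi$, then $(\hat\pi^i,\kappa_i,\beta_i,A_i,B_i,\hat c^i)=(\pi^*,\kappa,\beta,A,B,c^*)$.
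\item[(iii)] $\hat c^i_t\exp\{-\int_0^t\hat c^i_s\,ds\}=\hat c^i_0e^{A_it}$ and $\hat c^i_T=B_i$.
\end{enumerate}
\end{lem}

\begin{proof}
On $(-\infty,1)$, both $G_i$ and the left side of \eqref{pistar} have negative derivative and decrease from $+\infty$ to $-\infty$. The latter equals $b>0$ at zero. This proves the first claim.

By the implicit function theorem, $\hat\pi^i$ is a smooth function of $\xi^i$ on the open convex set $(0,\infty)^6\times(0,1)\times\mathbb R$. The other quantities in (i) are then smooth too, and $\hat c^i_t$ is positive and continuous in $(t,\xi^i)$. Compactness of $\mathcal O$ gives (i).

If $\xi^i=\xi$, then $G_i(\pi^*)=0$ by \eqref{pistar}. So $\hat\pi^i=\pi^*$, $\kappa_i=\kappa$ and $\beta_i=\beta$. Since $k=\gamma-1-\theta\gamma$, we have
\[
k(k-1)=(\gamma-1)(\gamma-2)-2\theta\gamma(\gamma-1)+\theta\gamma(\theta\gamma+1),
\]
and \eqref{rhohat} reduces to \eqref{rho}. Inserting $\hat\rho_i=kA$ and $\varepsilon_i=B^k$ in \eqref{chat} gives $A_i=A$ and $B_i=B$, which proves (ii).

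Finally, let $D_t$ be the denominator of $\hat c^i_t$ in \eqref{chat}. Then $\hat c^i=-D'/D$, so $\exp\{-\int_0^t\hat c^i_s\,ds\}=D_t/D_0$. This gives (iii).
\end{proof}

The identity in (iii) appears in the diffusion case in \cite[(33)]{LS}. Let $\hat X^i$ be the wealth under $(\hat\pi^i,\hat c^i)$. By It\^o's formula,
\begin{equation}\label{logX}
\ln\hat X^i_t=\ln x_0^i+\beta_it-\int_0^t\hat c^i_s\,ds+\kappa_iW^0_t+L^i_t,\qquad L^i_t:=\sigma_i\hat\pi^iW^i_t+\ell_iM^i_t .
\end{equation}
Put $C^i_t=\hat c^i_t\hat X^i_t$ and $Y_t=c^*_tm^*_t$. Parts (ii) and (iii) of the lemma give
\begin{equation}\label{logC}
\begin{aligned}
\ln C^i_t&=\ln(\hat c^i_0x^i_0)+(A_i+\beta_i)t+\kappa_iW^0_t+L^i_t,\\
\ln Y_t&=\ln(c^*_0x_0)+(A+\beta)t+\kappa W^0_t .
\end{aligned}
\end{equation}
The marginal utility along the proposed strategy is
\[
H^i_t=(C^i_t)^{\gamma_i-1}Y_t^{-\theta_i\gamma_i}.
\]
The definition of $B_i$ says that $B_i^{\gamma_i-1}B^{-\theta_i\gamma_i}=\varepsilon_i$. Therefore
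\begin{equation}\label{HT}
H^i_T=\varepsilon_i(\hat X^i_T)^{\gamma_i-1}(m^*_T)^{-\theta_i\gamma_i}.
\end{equation}

\begin{lem}[Budget inequality]\label{lem:budget}
Let $(\pi,c)\in\mathcal A_i$ have wealth $X$. Then $H^i$ and $H^iX\exp\{\int_0^\cdot c_s\,ds\}$ are local martingales, and
\begin{equation}\label{budget}
\E\left[\int_0^TH^i_tc_tX_t\,dt+H^i_TX_T\right]\le H^i_0x^i_0 .
\end{equation}
For $(\pi,c)=(\hat\pi^i,\hat c^i)$ equality holds, and $\sup_{t\le T}\E[(H^i_t\hat X^i_t)^2]\le K$.
\end{lem}

\begin{proof}
Write $H=H^i$, $\hat\pi=\hat\pi^i$, $g=\gamma_i-1$, $h=\theta_i\gamma_i$ and $\chi=(1-\hat\pi)^g-1$. Since $(\ln\hat c^i)'=A_i+\hat c^i$ and $(\ln c^*)'=A+c^*$,
\[
\frac{dC^i_t}{C^i_{t-}}=(A_i+b_i\hat\pi)\,dt+\sigma_i\hat\pi\,dW^i_t+\kappa_i\,dW^0_t-\hat\pi\,dM^i_t,\qquad
\frac{dY_t}{Y_t}=(A+\eta(\pi^*))\,dt+\kappa\,dW^0_t .
\]
By It\^o's formula, the drift of $dH_t/H_{t-}$ is
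\[
g\bigl(A_i+(b_i+\lambda_i)\hat\pi\bigr)+\tfrac12g(g-1)\Sigma_i\hat\pi^2+\lambda_i\chi-h\bigl(A+\eta(\pi^*)\bigr)+\tfrac12h(h+1)\kappa^2-gh\kappa_i\kappa .
\]
This equals $gA_i-hA-\hat\rho_i$ by \eqref{rhohat}, and so vanishes by \eqref{chat}. Hence
\[
\frac{dH_t}{H_{t-}}=g\sigma_i\hat\pi\,dW^i_t+(g\kappa_i-h\kappa)\,dW^0_t+\chi\,dM^i_t .
\]
The product rule and \eqref{wealth} now give
\begin{equation}\label{HX}
\begin{aligned}
\frac{d(H_tX_t)}{H_{t-}X_{t-}}={}&\bigl(\pi_tG_i(\hat\pi)-c_t\bigr)dt+\sigma_i(\pi_t+g\hat\pi)\,dW^i_t\\
&+(\sigma^0_i\pi_t+g\kappa_i-h\kappa)\,dW^0_t+(\chi-\pi_t-\pi_t\chi)\,dM^i_t .
\end{aligned}
\end{equation}
Because $G_i(\hat\pi)=0$, both $HX\exp\{\int_0^\cdot c_s\,ds\}$ and $HX+\int_0^\cdot H_sc_sX_s\,ds$ are local martingales. The second is positive, hence a supermartingale, and \eqref{budget} follows.

For $(\pi,c)=(\hat\pi^i,\hat c^i)$, equation \eqref{HX} is linear, with coefficients and initial value bounded by $K$. It\^o's isometry and Gronwall's lemma give the second moment bound. The stochastic integrals in $d(H\hat X^i)$ are then true martingales, so \eqref{budget} is an equality.
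\end{proof}

To handle consumption and terminal wealth together, define a measure $\mathbb Q_i$ on $\Omega\times[0,T]$ by
\[
\int f\,d\mathbb Q_i=\E\left[\int_0^Tf_t\,H^i_tC^i_t\,dt+f_T\,H^i_T\hat X^i_T\right].
\]
Its total mass is $H_0^ix_0^i<\infty$. For $(\pi,c)\in\mathcal A_i$ with wealth $X$, set $r_t=c_tX_t/C^i_t$ for $t<T$ and $r_T=X_T/\hat X^i_T$. The proposed strategy has $r\equiv1$, and Lemma \ref{lem:budget} reads
\begin{equation}\label{key}
\int(r-1)\,d\mathbb Q_i\le0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mfe}]
Take $\xi^i=\xi$ and drop the index $i$, so that $\hat X=X^*$ by Lemma \ref{lem:cand}(ii). In \eqref{logX}, the process $L$ is centered and independent of $W^0$. Conditioning on $\mathcal F^0_t$ shows that the pair \eqref{mstar} satisfies \eqref{consistency}.

Let $(\pi,c)\in\mathcal A_M$. Against $(m^*,\Gamma^*)$, the definition of $H$ and \eqref{HT} give $\gamma J(\pi,c)=\int r^\gamma\,d\mathbb Q$. Since $r^\gamma\le1+\gamma(r-1)$, inequality \eqref{key} yields
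\[
\gamma J(\pi,c)\le\int1\,d\mathbb Q=\gamma J(\pi^*,c^*).
\]
Thus $(\pi^*,c^*)$ is a deterministic MFE.

It remains to show that $\rho<0$, for then \eqref{closed} follows by evaluating the integral in \eqref{cstar}. Let $R_t=X^*_t\exp\{\int_0^tc^*_s\,ds\}$. By \eqref{logX}, \eqref{logC} and $kA=\rho$,
\[
\E\ln\frac{H_T}{H_0}=(\rho+k\beta)T,\qquad\E\ln\frac{H_TR_T}{H_0R_0}=\bigl(\rho+(k+1)\beta\bigr)T .
\]
Both ratios have mean at most one, as $H$ and $HR$ are positive local martingales. Neither ratio is constant, as their logarithms contain the independent summands $(\gamma-1)\sigma\pi^*W_T$ and $\gamma\sigma\pi^*W_T$. By Jensen's inequality, both displayed expectations are strictly negative. Since $k<0\le k+1$, one of $k\beta$ and $(k+1)\beta$ is nonnegative. Hence $\rho<0$.
\end{proof}

\begin{rmk}
The optimality argument applies unchanged to any type $\xi^i$. It shows that $(\hat\pi^i,\hat c^i)$, when admissible, is a best response to $(m^*,\Gamma^*)$. This solves the auxiliary problem of \cite[Lemma 4.1]{JLWZ}. The next section needs only \eqref{key}.
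\end{rmk}

\section{Approximate Nash equilibrium in the $N$-agent game}\label{sec:nash}

We compare the benchmark produced by the profile $(\hat\pi^j,\hat c^j)_{j=1}^N$ with the mean field benchmark on a logarithmic scale:
\[
Z_t=\frac1N\sum_{j=1}^N\ln C^j_t-\ln Y_t\quad(t<T),\qquad Z_T=\frac1N\sum_{j=1}^N\ln\hat X^j_T-\ln m^*_T .
\]
Put $q=1/(1-\overline\gamma)$ and $\delta=d_N+N^{-1/2}$. Note that $\delta\le K$, because $\mathcal O$ is bounded.

\begin{lem}\label{lem:Z}
For all $N$ and $i\le N$, we have $\int Z^2e^{q|Z|}\,d\mathbb Q_i\le K\delta^2$.
\end{lem}

\begin{proof}
Use \eqref{logC}, and at $t=T$ also $\hat X^j_T=C^j_T/B_j$ and $m^*_T=Y_T/B$. This gives
\[
Z_t=a_t+a'W^0_t+\frac1N\sum_{j=1}^NL^j_t ,
\]
where the numbers $a_t$ and $a'$ are deterministic. Each is an average of differences $F(\xi^j)-F(\xi)$, with $F$ Lipschitz uniformly in $t$, by Lemma \ref{lem:cand}(i) and (ii). Hence $|a_t|+|a'|\le Kd_N$. By independence, for $s\in\mathbb R$,
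\[
\ln\E e^{sZ_t}=sa_t+\frac t2(sa')^2+t\sum_{j=1}^N\left[\frac12\Bigl(\frac{s\sigma_j\hat\pi^j}N\Bigr)^2+\lambda_j\Bigl(e^{s\ell_j/N}-1-\frac{s\ell_j}N\Bigr)\right].
\]
Take $s=\pm(2q+1/\delta)$. Then $|s|\delta\le K$, so $|s|d_N$, $s^2/N$ and $|s|/N$ are all at most $K$. Each bracket is therefore at most $Ks^2/N^2$, and $\E e^{sZ_t}\le K$. Applying $y^4\le24e^{|y|}$ to $y=Z_t/\delta$, we obtain
\[
\E\bigl[Z_t^4e^{2q|Z_t|}\bigr]\le24\,\delta^4\,\E\bigl[e^{(2q+1/\delta)|Z_t|}\bigr]\le K\delta^4,\qquad t\in[0,T].
\]
The claim follows from the Cauchy--Schwarz inequality, since $\hat c^i_t\le K$ and $\E[(H^i_t\hat X^i_t)^2]\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
Let agent $i$ use $(\pi,c)\in\mathcal A_i$ while every other agent $j$ uses $(\hat\pi^j,\hat c^j)$. Write $J_i(\pi,c)$ for her payoff. The geometric means are
\[
\overline{c_tX_t}=r_t^{1/N}Y_te^{Z_t}\quad(t<T),\qquad\overline{X_T}=r_T^{1/N}m^*_Te^{Z_T}.
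\]
By the definition of $H^i$ and \eqref{HT},
\begin{equation}\label{payoff}
\gamma_iJ_i(\pi,c)=\int r^pe^z\,d\mathbb Q_i,\qquad p=\gamma_i\Bigl(1-\frac{\theta_i}N\Bigr)\in[0,\overline\gamma],\qquad z=-\theta_i\gamma_iZ .
\end{equation}
In particular, $\gamma_iJ_i(\hat\pi^i,\hat c^i)=\int e^z\,d\mathbb Q_i$. This is finite by Lemma \ref{lem:Z}, because $|z|\le|Z|$ and $e^z\le e+z^2e^{q|z|}$.

The weighted arithmetic--geometric mean inequality gives
\[
r^pe^z\le pr+(1-p)e^{z/(1-p)}=e^z+p(r-1)+f(z),\qquad f(z):=p+(1-p)e^{z/(1-p)}-e^z .
\]
Here $f(0)=f'(0)=0$ and $f''(z)\le qe^{q|z|}$, so $f(z)\le\frac q2z^2e^{q|z|}\le\frac q2Z^2e^{q|Z|}$. We integrate against $\mathbb Q_i$ and use \eqref{payoff}, \eqref{key} and Lemma \ref{lem:Z}:
\[
\gamma_i\bigl(J_i(\pi,c)-J_i(\hat\pi^i,\hat c^i)\bigr)\le p\int(r-1)\,d\mathbb Q_i+\frac q2\int Z^2e^{q|Z|}\,d\mathbb Q_i\le K\delta^2 .
\]
The bound depends on neither $i$ nor $(\pi,c)$. As $\gamma_i\ge\underline\gamma$ and $\delta^2\le2(1/N+d_N^2)$, the profile is a $u_N$-Nash equilibrium with the stated $u_N$. Under Assumption \ref{Ao}, $u_N\to0$ by \eqref{dN}.
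\end{proof}

\end{document}
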